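# Sampling of overparameterized Dirichlet process mixtures: an exact bootstrap identity and a nearly linear-time algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cost of sampling the posterior of a Dirichlet process (DP) mixture. We first show that, for every data set, this posterior is an explicit reweighting of the law of a randomly perturbed maximum likelihood estimator, which solves a concave program. The weight is the inverse of a determinant. We then prove that this determinant is almost constant in the overparameterized regime, where the concentration parameter $M$ is large compared with the effective dimension of the kernel. For Gaussian location mixtures in any fixed dimension $d$, with $n$ observations and a smooth positive mixing density on a cube, $M=(\log n)^{5d+2}$ is enough. The posterior then contracts at the parametric rate up to logarithms, and it can be sampled to any inverse polynomial accuracy in time $n\,\mathrm{polylog}(n)$. No tempering and no warm start are needed.

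## 1 Introduction

Dirichlet process (DP) mixtures are the basic model of Bayesian nonparametrics (Ferguson, 1973; Lo, 1984; Escobar and West, 1995). They are used for density estimation, clustering and deconvolution, and their statistical theory is well developed. For Gaussian location mixtures, for example, the posterior contracts at the parametric rate up to logarithms (Ghosal and van der Vaart, 2001). Such guarantees concern the exact posterior, which still has to be sampled.

In practice one runs Gibbs or split-merge chains (Neal, 2000; Ishwaran and James, 2001; Jain and Neal, 2004), or settles for a variational approximation (Blei and Jordan, 2006). Complexity results mostly concern finite mixtures. There the Gibbs sampler can be exponentially slow, and sampling is hard in the worst case (Tosh and Dasgupta, 2014, 2019). Mou et al. (2019) drew attention to the gap between the statistical and the computational theory. They proved polynomial mixing for a tempered posterior with two symmetric Gaussian components. Wang et al. (2026) analyze a finite mixture locally around the true parameter, and Ascolani et al. (2025) obtain variance comparisons and scaling limits for allocation samplers; see also arXiv:2612.29319. We are not aware of an algorithm proved to sample the posterior of a multivariate DP mixture in polynomial time. This leaves a basic question open: *in arbitrary fixed dimension, is there a DP mixture whose posterior is both nearly rate optimal and samplable in polynomial time?*

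Point estimation is easier, because the log-likelihood is concave in the mixing measure (Lindsay, 1983; Koenker and Mizera, 2014). We use this concavity for sampling. Let $k$ be the mixture kernel and $x_1,\dots,x_n$ the data. Draw an unnormalized sample $\sum_j\nu_j\delta_{\theta_j}$ from the prior and independent exponential weights $\omega_i$. Keep the atoms fixed, and refit their masses by maximizing the concave function

$$
\mathcal F(w)=\sum_{i=1}^n\omega_i\log\Big(\sum_j w_j\,k(x_i,\theta_j)\Big)+\sum_j(\nu_j\log w_j-w_j).\tag{1}
$$

Our first contribution is an exact identity: weighting this bootstrap by an inverse determinant gives the DP mixture posterior. Our second is a non-asymptotic bound on the fluctuations of the determinant. It is governed by a deterministic limit problem and is small when the concentration parameter $M$ is large. Our third is a positive answer to the question above, for Gaussian location mixtures with $M$ polylogarithmic in $n$.

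Two restrictions should be stated at once. The concentration parameter has to grow, and the true mixing measure has to have a smooth positive density on the support of the base measure. The identity holds without these restrictions, but the running time bound is proved only under them.

Section 2 defines the bootstrap and proves the identity. Section 3 determines when the bootstrap is accurate. Section 4 gives the finite algorithm and its guarantee.

**Notations.** For a measure $\mu$ and a function $u$, we write $\mu(u)=\int u\,d\mu$, and $\mu/u$ is the measure with density $1/u$ with respect to $\mu$. The total variation norm of a signed measure is $\|\mu\|$, and $d_{\rm TV}$ is the total variation distance between laws. The Euclidean norm is $|\cdot|$. For positive semidefinite matrices, $X\approx_\varepsilon Y$ means $e^{-\varepsilon}Y\preceq X\preceq e^{\varepsilon}Y$. This relation is preserved by sums and inverses. Finally, $\mathcal P_D$ is the space of polynomials on $\mathbb R^d$ of degree at most $D$ in each variable.

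## 2 A bootstrap for the DP mixture posterior

Let $\Theta\subset\mathbb R^d$ be compact, let $P$ be a probability measure on $\Theta$, and let $M>0$. The model draws $G\sim\mathrm{DP}(MP)$, and then i.i.d. observations with density $p_G(x)=\int k(x,\theta)\,G(d\theta)$. With $k_i=k(x_i,\cdot)$, the posterior is

$$
\Pi_n(dG)\propto\prod_{i=1}^nG(k_i)\;\mathrm{DP}(MP)(dG).\tag{2}
$$

Until further notice, $k_1,\dots,k_n$ are arbitrary positive continuous functions on $\Theta$.

The gamma process with base measure $MP$ is the random measure

$$
\nu=\sum_{j\ge1}\nu_j\delta_{\theta_j},\qquad \nu_j=\bar\nu\,V_j\prod_{l<j}(1-V_l),\tag{3}
$$

where $\bar\nu\sim\mathrm{Gamma}(M,1)$, $V_j\sim\mathrm{Beta}(1,M)$ and $\theta_j\sim P$ are independent. Its normalization has law $\mathrm{DP}(MP)$ and is independent of $\bar\nu$ (Ferguson, 1973; Sethuraman, 1994). The law $\Gamma$ of $\nu$ is characterized by

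$$
\mathbb E\,e^{-\nu(u)}=\exp\{-M\,P(\log(1+u))\}\qquad\text{for bounded measurable }u\text{ with }\inf u>-1.\tag{4}
$$

Let $\omega_1,\dots,\omega_n$ be i.i.d. $\mathrm{Exp}(1)$, independent of $\nu$. Since $\nu$ has infinitely many atoms, we define the bootstrap through the dual of (1). Set

$$
c_\lambda=1-\sum_{i=1}^n\lambda_ik_i,\qquad \Lambda=\{\lambda\in(0,\infty)^n:\ \min_\Theta c_\lambda>0\}.
$$

The set $\Lambda$ is open, convex, bounded and nonempty. Consider the equations

$$
\lambda_i\,\nu(k_i/c_\lambda)=\omega_i,\qquad i=1,\dots,n.\tag{5}
$$

They describe the critical points of the strictly concave function $\sum_i\omega_i\log\lambda_i+\nu(\log c_\lambda)$, so they have at most one solution in $\Lambda$. If $\lambda$ is a solution, all partial derivatives of (1) vanish at $w_j=\nu_j/c_\lambda(\theta_j)$.

Let $\mathsf S$ be the event that a solution exists. On $\mathsf S$, define $\mu=\nu/c_\lambda$, the bootstrap draw $G^\circ=\mu/\mu(1)$, and

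$$
J=\det\Big(I_n+\operatorname{diag}\big(\omega_i/\mu(k_i)^2\big)\,\big[\nu(k_ik_l/c_\lambda^2)\big]_{i,l}\Big).\tag{6}
$$

Both matrices in the product are positive semidefinite, so $J\ge1$. Outside $\mathsf S$, set $G^\circ=P$ and $1/J=0$.

Randomly weighted objectives go back to Rubin (1981) and Newton and Raftery (1994), and were developed by Newton et al. (2021). Fong et al. (2019) add pseudo-observations drawn from a DP on the data space, and Cui and Walker (2023) propose a Bayesian bootstrap for mixtures. These last two methods define their own posteriors, which differ from (2). Correcting a random optimizer by a Jacobian is the principle of randomize-then-optimize (Bardsley et al., 2014), and is related to conditional Monte Carlo (Lindqvist and Taraldsen, 2005). We combine that principle with the quasi-invariance of the gamma process under multiplication by functions (Tsilevich et al., 2001).

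**Proposition 1.** *For every $M>0$ and all positive continuous $k_1,\dots,k_n$, we have $\mathbb E[1/J]>0$, and for every measurable $F\ge0$,*

$$
\Pi_n(F)=\frac{\mathbb E[F(G^\circ)/J]}{\mathbb E[1/J]}.
$$

*Proof.* Fix $\lambda\in\Lambda$. For bounded $u\ge0$, two applications of (4) give

$$
\mathbb E\,e^{-\nu(u/c_\lambda)}=e^{MP(\log c_\lambda)}\,e^{-MP(\log(c_\lambda+u))}=e^{MP(\log c_\lambda)}\,\mathbb E\big[e^{-\nu(u)}e^{\nu(1-c_\lambda)}\big].
$$

Hence the law of $\nu/c_\lambda$ is

$$
e^{MP(\log c_\lambda)}\,e^{\sum_i\lambda_i\mu(k_i)}\,\Gamma(d\mu).\tag{7}
$$

Now fix $\nu$, and consider the smooth map $\lambda\mapsto\omega$ defined on $\Lambda$ by (5). It is injective. With $\mu=\nu/c_\lambda$, its Jacobian matrix has entries

$$
\mathbf 1_{i=l}\,\mu(k_i)+\lambda_i\,\nu(k_ik_l/c_\lambda^2).
$$

Since $\lambda_i=\omega_i/\mu(k_i)$, the determinant equals $J\prod_i\mu(k_i)>0$. The map is therefore a diffeomorphism onto its image, which is the section of $\mathsf S$ at $\nu$. Joint measurability holds because $(\nu,\lambda)\mapsto(\nu,\omega)$ is a Borel injection.

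We change variables in the integral over $\omega$, and then use Tonelli's theorem and (7):

$$
\begin{aligned}
\mathbb E[F(G^\circ)/J]
&=\int_\Lambda\mathbb E\Big[F\Big(\frac{\mu}{\mu(1)}\Big)\,e^{-\sum_i\lambda_i\mu(k_i)}\prod_i\mu(k_i)\Big]_{\mu=\nu/c_\lambda}d\lambda\\
&=\Big(\int_\Lambda e^{MP(\log c_\lambda)}d\lambda\Big)\int F\Big(\frac{\mu}{\mu(1)}\Big)\prod_i\mu(k_i)\,\Gamma(d\mu).
\end{aligned}
$$

The first factor is positive, finite and does not depend on $F$. Under $\Gamma$, the total mass is independent of the normalized measure, so the second factor is a positive finite constant times $\Pi_n(F)$. Taking $F=1$ identifies the constant. $\square$

Accepting $G^\circ$ with probability $1/J$ is thus an exact sampler, but its acceptance rate can be very small. For efficiency we need $J$ to be nearly constant, which is the subject of the next section.

## 3 Identifying a regime where the bootstrap is accurate

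Replacing $(\nu,\omega)$ by its mean in (5) gives the deterministic equations

$$
\lambda_i^\star\,M\,P(k_i/c_\star)=1,\qquad i=1,\dots,n,\qquad c_\star=c_{\lambda^\star}.\tag{8}
$$

These are the first-order conditions, at $G=\frac{M}{n+M}P/c_\star$, of the concave functional

$$
G\mapsto\frac1n\sum_{i=1}^n\log G(k_i)-\frac Mn\,\mathrm{KL}(P\,|\,G).
$$

Our general assumption concerns only this limit problem.

**A1.** (i) The equations (8) have a solution $\lambda^\star\in\Lambda$.

(ii) The functions $k_i/c_\star$ belong to an $r$-dimensional space $\mathsf V$ of continuous functions such that $\|u\|_\infty^2\le L\,P(u^2)$ for all $u\in\mathsf V$.

No model for the data is involved in A1. We verify it for Gaussian mixtures after the general result. In that result, $n$ enters the condition on $M$ only through a logarithm.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Assume A1, let $\epsilon\in(0,1/2]$, and set*

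$$
t=r\log(9n+9)+\log(8/\epsilon),\qquad \eta=C_0\,r\sqrt{Lt/M}.
$$

*If $\eta\le1/2$, there are a number $J_\star\ge1$ and an event $\mathsf R\subset\mathsf S$ such that $\mathbb P(\mathsf R^c)\le\epsilon/J_\star$, and $|\log(J/J_\star)|\le\eta$ on $\mathsf R$. Moreover, if $\Pi_{\mathsf R}(F)=\mathbb E[\mathbf 1_{\mathsf R}F(G^\circ)/J]\big/\mathbb E[\mathbf 1_{\mathsf R}/J]$, then*

$$
d_{\rm TV}(\Pi_{\mathsf R},\Pi_n)\le4\epsilon,\qquad d_{\rm TV}\big(\mathrm{Law}(G^\circ),\Pi_n\big)\le2\eta+5\epsilon.\tag{9}
$$

*Proof.* Let $\phi=(\phi_1,\dots,\phi_r)$ be an orthonormal basis of $\mathsf V$ in $L^2(MP)$, and put $\beta=\sqrt{L/M}$. By A1(ii), $|\phi(\theta)|\le\beta$ for all $\theta$. Write

$$
\psi_i=\lambda_i^\star k_i/c_\star=\langle a_i,\phi\rangle,\qquad a_i=MP(\psi_i\phi).
$$

By (8), $M\psi_i$ is a probability density with respect to $P$, so $|a_i|\le\beta$. Set $A=\sum_ia_ia_i^\top$ and $J_\star=\det(I+A)$. For $C_0\ge1$ we have $\beta\sqrt t\le1/2$. In particular $\beta\le1$ and $J_\star\le(n+1)^r$.

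Introduce

$$
\zeta=(\nu-MP)(\phi),\quad \xi=\sum_i(\omega_i-1)a_i,\quad B=\nu(\phi\phi^\top),\quad \hat A=\sum_i\omega_ia_ia_i^\top,
$$

and let $U=(I+A)^{-1/2}$. We call a pair $(\nu,\omega)$ *$R$-regular* if

$$
|\zeta|\le R,\qquad|U\xi|\le R,\qquad\|B-I\|_{\rm op}\le R\beta,\qquad\|U(\hat A-A)U\|_{\rm op}\le R\beta.\tag{10}
$$

Let $\mathsf R$ be the event that $(\nu,\omega)$ is $R$-regular with $R=4\sqrt t$. For $C_0$ large enough, Lemma 5 in Appendix A shows that $\mathsf R\subset\mathsf S$ and that $|\log(J/J_\star)|\le\eta$ on $\mathsf R$.

We next bound $\mathbb P(\mathsf R^c)$. Suppose that $MP(u^2)\le1$ and $\|u\|_\infty\le\beta$, and let $X=(\nu-MP)(u)$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, (4) gives $\mathbb E\,e^{\pm\sqrt t\,X}\le e^{t}$. Hence

$$
\mathbb P(|X|>2\sqrt t)\le2e^{-t}.
$$

The same computation applies to $X=\sum_i(\omega_i-1)u_i$ when $\sum_iu_i^2\le1$ and $\max_i|u_i|\le\beta$. For a unit vector $z$, these conditions hold for each of

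$$
u=\langle z,\phi\rangle,\qquad u=\langle z,\phi\rangle^2/\beta,\qquad u_i=\langle z,Ua_i\rangle,\qquad u_i=\langle z,Ua_i\rangle^2/\beta.
$$

Let $z$ range over a $1/4$-net of the unit sphere with at most $9^r$ points. The norm of a vector or of a symmetric matrix is at most twice the largest absolute value of its linear or quadratic form on the net. Therefore

$$
\mathbb P(\mathsf R^c)\le8\cdot9^re^{-t}=\epsilon(n+1)^{-r}\le\epsilon/J_\star.
$$

Finally, because $1/J\le1$ everywhere,

$$
\mathbb E[\mathbf 1_{\mathsf R^c}/J]\le\frac{\epsilon}{J_\star},\qquad\text{whereas}\qquad\mathbb E[\mathbf 1_{\mathsf R}/J]\ge\frac{(1-\epsilon)e^{-\eta}}{J_\star}\ge\frac1{4J_\star}.
$$

By Proposition 1, $\Pi_n$ is a mixture of $\Pi_{\mathsf R}$ and another law whose weight is at most $4\epsilon$. This is the first bound in (9). For the second, note that $\Pi_{\mathsf R}\ge e^{-2\eta}\,\mathrm{Law}(G^\circ\,|\,\mathsf R)$, and that conditioning on $\mathsf R$ changes the law of $G^\circ$ by at most $\epsilon$. $\square$

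We now turn to Gaussian location mixtures. Let $\varphi$ be the standard normal density on $\mathbb R^d$.

**A2.** (i) The set $\Theta$ is a cube centered at the origin, $k(x,\theta)=\varphi(x-\theta)$, and $P$ has a Lebesgue density bounded away from zero on $\Theta$.

(ii) The data are i.i.d. with density $p_0=p_{G_0}$, where $g_0=dG_0/dP$ is positive and of class $C^{d+1}$ on $\Theta$.

(iii) For some fixed $\gamma<1$, $(\log n)^{5d+2}\le M\le n^\gamma$.

From now on, except in Appendix A, constants $c,C$ and those hidden in $O(\cdot)$ may depend on $d,\Theta,P,g_0,\gamma$ and on the accuracy exponents. They never depend on $n$ or $M$.

**Proposition 3.** *Assume A2 and fix $a\ge1$ and $p\ge2$. For $n$ large enough, the following holds with probability at least $1-n^{-a}$. There are polynomials $\tilde k_i$, positive on $\Theta$, with $\|\log(\tilde k_i/k_i)\|_\infty\le n^{-p}$, which satisfy A1 with*

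$$
r\le C(\log n)^d,\qquad L\le Cr^2,\qquad \max_\Theta c_\star\le C\min_\Theta c_\star .
$$

*Proof.* **Polynomial kernels.** We work on the event $\max_i|x_i|\le\log n$, whose complement has probability at most $ne^{-c\log^2n}$. Up to a constant factor, $k_i(\theta)=e^z$ with $z=\langle x_i,\theta\rangle-|\theta|^2/2$ and $|z|\le C\log n$. The Taylor polynomial of order $m$ of $e^z$ has relative error at most $e^{2|z|}(e|z|/(m+1))^{m+1}$. Taking $m$ to be a large multiple of $\log n$ gives $\tilde k_i\in\mathcal P_D$, with $D=2m$.

Put $r=(D+1)^d\asymp(\log n)^d$. The orthonormal Legendre polynomial of degree $l$ is bounded by $\sqrt{2l+1}$. By the Cauchy–Schwarz inequality and A2(i),

$$
\|u\|_\infty^2\le Cr^2P(u^2),\qquad u\in\mathcal P_D.\tag{11}
$$

**Reduction to a zero of a vector field.** For $f\in\mathcal P_D$ positive on $\Theta$, define

$$
W(f)=Mf-(n+M)+\sum_{i=1}^n\frac{\tilde k_i}{P(\tilde k_i/f)}\ \in\mathcal P_D .
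$$

If $W(f)=0$, then $\lambda_i^\star=[(n+M)P(\tilde k_i/f)]^{-1}$ solves (8) for the kernels $\tilde k_i$, with $c_\star=Mf/(n+M)$. If moreover $c\le f\le C$, then (11) gives A1(ii) for $\mathsf V=\{u/c_\star:u\in\mathcal P_D\}$, with $L\le Cr^2$. It remains to find such a zero.

Let $f_0=1/g_0$ and $D_0=\lceil(\log n)^{(2d+1)/(2d+2)}\rceil$, so that $D_0\le D$. By Jackson's theorem, there is $f_1\in\mathcal P_{D_0}$ with

$$
\|f_1-f_0\|_\infty\le CD_0^{-(d+1)}=o(1/r).
$$

Let $\rho=\frac14\min f_0$ and $\mathcal B=\{f\in\mathcal P_D:\|f-f_1\|_\infty\le\rho\}$. For $n$ large, every $f\in\mathcal B$ satisfies $f/f_0\in[2/3,4/3]$. For such $f$, set

$$
v_f=g_0-\frac1f=\frac{f-f_0}{ff_0},\qquad u_f(x)=\frac{P(k(x,\cdot)/f)}{p_0(x)}\in\Big[\frac34,\frac32\Big],\qquad\chi_f^2=\int(1-u_f)^2p_0,
$$

and let $Y_f=1/u_f-1-P(v_f)$. Replacing $\tilde k_i$ by $k_i$ costs $O(n^{-p})$ per observation, so

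$$
P\big(W(f)v_f\big)=M\,P\big((f-f_1)v_f\big)+M\,P\big((f_1-1)v_f\big)+\sum_{i=1}^nY_f(x_i)+O(1).\tag{12}
$$

We bound the three terms from below.

**First term.** On the boundary $\partial\mathcal B$, (11) gives $\|f-f_1\|_{L^2(P)}\ge c/r$. Since $\|f_1-f_0\|_\infty=o(1/r)$,

$$
P\big((f-f_1)v_f\big)\ge c\|f-f_1\|_{L^2(P)}^2-C\|f_1-f_0\|_\infty\|f-f_1\|_{L^2(P)}\ge c/r^2.\tag{13}
$$

**Second term.** The Hermite polynomials satisfy $\int\mathrm{He}_\alpha(x)\varphi(x-\theta)\,dx=\theta^\alpha$. Replace each monomial of $f_1-1$ by the corresponding Hermite polynomial. This gives a polynomial $q$ with $\int q(x)\varphi(x-\theta)\,dx=f_1(\theta)-1$.

The coefficients of $f_1$ are at most $C^{D_0}$, because $f_1$ is bounded on the cube. The formula $\mathrm{He}_\alpha(x)=\mathbb E(x+\mathrm iZ)^\alpha$, with $Z$ standard normal, gives $\|\mathrm{He}_\alpha\|_{L^2(p_0)}\le(CD_0)^{dD_0}$. As $D_0\log D_0=o(\log n)$, we obtain $\|q\|_{L^2(p_0)}\le n^{o(1)}$. By Fubini's theorem,

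$$
P\big((f_1-1)v_f\big)=\int q\,(1-u_f)\,p_0\ge-n^{o(1)}\chi_f.\tag{14}
$$

**Third term.** We have $\int(1-u_f)p_0=P(v_f)$. Hence, under $p_0$,

$$
\mathbb EY_f=\int\frac{(1-u_f)^2}{u_f}\,p_0\ge\frac23\chi_f^2,\qquad\operatorname{Var}Y_f\le2\chi_f^2,\qquad|Y_f-\mathbb EY_f|\le1.
$$

By Bernstein's inequality, with probability at least $1-e^{-s}$,

$$
\sum_iY_f(x_i)\ge\tfrac23n\chi_f^2-2\chi_f\sqrt{ns}-s\ge\tfrac13n\chi_f^2-4s.
$$

The ball $\mathcal B$ has a $1/n$-net in supremum norm with at most $(Cn)^r$ points. Both $Y_f(x)$ and $\chi_f^2$ are $C$-Lipschitz in $f$, uniformly in $x$. A union bound shows that, with probability at least $1-n^{-a-1}$,

$$
\sum_iY_f(x_i)\ge\tfrac13n\chi_f^2-Cr\log n\qquad\text{for all }f\in\mathcal B.\tag{15}
$$

**Existence of the zero.** Insert (13)–(15) in (12) and minimize over $\chi_f$. For every $f\in\partial\mathcal B$,

$$
P\big(W(f)v_f\big)\ge cM/r^2-M^2n^{-1+o(1)}-Cr\log n>0,\tag{16}
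$$

where the last inequality holds for large $n$ by A2(iii).

Suppose that $W$ has no zero in $\mathcal B$. By Brouwer's theorem, the map $f\mapsto f_1-\rho\,W(f)/\|W(f)\|_\infty$ has a fixed point $f$. This point lies on $\partial\mathcal B$, and $W(f)$ is a negative multiple of $f-f_1$. Then (13) and (16) contradict each other. $\square$

## 4 A sampler for Gaussian mixtures

The limit problem (8) and the polynomial kernels are needed only in the analysis. The algorithm uses the Gaussian kernel itself and finitely many atoms. It replaces the unknown $J_\star$ by the determinant of a pilot draw.

---

**Algorithm 1.** Input: constants $b,b'$. Set $K=\lceil b(M+1)\log n\rceil$ and $T=\lceil b\log n\rceil$.

For $m=0,\dots,T$, independently:

1. Draw $\omega$, $\bar\nu$ and the first $K$ terms $(\nu_j,\theta_j)$ of (3). Let $\bar w=\bar\nu+\sum_i\omega_i$.
2. Maximize (1), restricted to these $K$ atoms, by $\lceil b'K^2\log n\rceil$ steps of the ellipsoid method on the box $\prod_j[\nu_j,2\bar w]$. Call the result $\hat w$.
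3. Let $\hat G_m$ be the normalization of $\sum_j\hat w_j\delta_{\theta_j}$. Let $\hat J_m=\det(I_K+H)$, where

$$
H_{jl}=\sum_{i=1}^n\frac{\omega_i\,\pi_{ij}\pi_{il}}{\sqrt{\nu_j\nu_l}},\qquad\pi_{ij}=\frac{\hat w_jk_i(\theta_j)}{\sum_{l}\hat w_lk_i(\theta_l)}.\tag{17}
$$

For $m=1,\dots,T$, accept $\hat G_m$ with probability $\min\{1,\hat J_0/(3\hat J_m)\}$. Return the first accepted draw, or $\hat G_0$ if there is none.

---

We count real arithmetic operations, elementary functions, and draws from $P$ or from standard univariate laws at unit cost.

**Theorem 4.** *Assume A2 and fix $a\ge1$. There are constants $b,b'$ such that Algorithm 1 uses $O(nM^3\log^5n)$ operations and, for $n$ large enough, the following holds with probability at least $1-n^{-a}$ over the data.*

*(i) The output $\hat G$ can be coupled with an exact posterior draw $G\sim\Pi_n$ so that*

$$
\mathbb P\big(\|\hat G-G\|>n^{-a}\big)\le n^{-a}.
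$$

*(ii) The single uncorrected draw $\hat G_0$ can be coupled with $G\sim\Pi_n$ so that*

$$
\mathbb P\big(\|\hat G_0-G\|>n^{-a}\big)\le C\sqrt{(\log n)^{5d+1}/M}.
$$

The proof is in Appendix B. The statement uses a coupling because $G$ has infinitely many atoms and $\hat G$ has finitely many.

For the latent locations and the clustering, (i) yields an ordinary total variation guarantee. Given $G$, the locations of the observations are independent, with laws proportional to $k_i\,dG$. On the event used in the proof, $\max k_i/\min k_i\le n^{C}$ with $C$ independent of $a$. Drawing the locations from $\hat G$ therefore reproduces their joint posterior law within $O(n^{C+1-a})$, and $a$ is arbitrary.

For $M=(\log n)^{5d+2}$, the cost is $n\,\mathrm{polylog}(n)$. Proposition 6 in Appendix C shows that the same posterior contracts around $p_0$ at the Hellinger rate $\mathrm{polylog}(n)/\sqrt n$. Together these answer the question of the introduction under A2.

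## 5 Conclusion

A draw from a DP mixture posterior is, up to a determinant weight, a prior draw whose masses have been refitted by a concave program. In the overparameterized regime the weight is almost constant. For Gaussian location mixtures with a smooth positive mixing density, a polylogarithmic concentration parameter is enough. It costs only logarithmic factors in the contraction rate, and it allows sampling in nearly linear time in every fixed dimension.

The guarantees are asymptotic. We have not optimized the exponent $5d+2$, and we make no claim about practical sample sizes. Proposition 1 also holds for fixed $M$ and for data from a discrete mixing measure. Our bounds on $J$ do not cover those cases.

## References

Ascolani, F., Manildo, P., and Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

Bardsley, J. M., Solonen, A., Haario, H., and Laine, M. (2014). Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. *SIAM J. Sci. Comput.*, 36.

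Blei, D. M. and Jordan, M. I. (2006). Variational inference for Dirichlet process mixtures. *Bayesian Anal.*, 1.

Bubeck, S. (2015). Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*, 8.

Cui, F. and Walker, S. G. (2023). A Bayesian bootstrap for mixture models. arXiv preprint.

Escobar, M. D. and West, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.*, 90.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, 1.

Fong, E., Lyddon, S., and Holmes, C. (2019). Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. *ICML*.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29.

Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. *J. Amer. Statist. Assoc.*, 96.

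Jain, S. and Neal, R. M. (2004). A split-merge Markov chain Monte Carlo procedure for the Dirichlet process mixture model. *J. Comput. Graph. Statist.*, 13.

Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.*, 109.

Lindqvist, B. H. and Taraldsen, G. (2005). Monte Carlo conditioning on a sufficient statistic. *Biometrika*, 92.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.*, 12.

Mou, W., Ho, N., Wainwright, M. J., Bartlett, P. L., and Jordan, M. I. (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

Neal, R. M. (2000). Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.*, 9.

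Newton, M. A., Polson, N. G., and Xu, J. (2021). Weighted Bayesian bootstrap for scalable posterior distributions. *Canad. J. Statist.*, 49.

Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. R. Stat. Soc. B*, 56.

*Posterior sampling in Gaussian mixture models beyond the clusterability threshold* (2026). arXiv:2612.29319.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.*, 9.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica*, 4.

Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. *ICML*.

Tosh, C. and Dasgupta, S. (2019). The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. *COLT*.

Tsilevich, N., Vershik, A., and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.*, 185.

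Wang, R., Chen, X., and Chewi, S. (2026). Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369.

## Appendix A. Technical result

We keep the notation of the proof of Theorem 2. The lemma is deterministic: $\nu$ and $\nu'$ are finite positive measures, and $\omega\in(0,\infty)^n$. All constants in this appendix are absolute.

**Lemma 5.** *There are $c_1\in(0,1)$ and $C_1$ such that the following holds under A1, whenever $R\ge1$ and $R\beta\le c_1$.*

*(i) If $(\nu,\omega)$ is $R$-regular, then (5) has a solution $\lambda\in\Lambda$. It satisfies $c_\lambda=c_\star(1-h)$ with $\|h\|_\infty\le1/2$, and $|\log(J/J_\star)|\le C_1rR\beta$.*

*(ii) If $(\nu',\omega)$ is also $R$-regular, with associated $h'$ and $J'$, then*

$$
\|h-h'\|_\infty+r^{-1}|\log(J/J')|\le C_1\|\nu-\nu'\|.
$$

*Proof.* **A self-map of a ball.** Put $\kappa=R\beta$. For $y\in\mathbb R^r$ with $|y|\le4R$, define successively

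$$
h_y=\langle y,\phi\rangle,\qquad B_y=\nu\Big(\frac{\phi\phi^\top}{1-h_y}\Big),\qquad s_y=\zeta+B_yy,\qquad A_y=\sum_i\frac{\omega_i\,a_ia_i^\top}{1+\langle a_i,s_y\rangle},
$$

$$
N_y=B_y^{-1}+A_y,\qquad v_y=\xi+B_y^{-1}\zeta,\qquad\mathcal T(y)=B_y^{-1}\big(N_y^{-1}v_y-\zeta\big).
$$

We have $\|h_y\|_\infty\le4\kappa$. For $c_1$ small, (10) gives $B_y\approx_{O(\kappa)}I$, hence $|s_y|\le6R$ and $|\langle a_i,s_y\rangle|\le6\kappa$. It follows that

$$
N_y\approx_{O(\kappa)}I+\hat A\approx_{O(\kappa)}I+A.
$$

Using (10) again,

$$
\|N_y^{-1/2}\|_{\rm op}\le1+O(\kappa),\qquad|N_y^{-1/2}v_y|\le2R\,(1+O(\kappa)).\tag{18}
$$

Therefore $|\mathcal T(y)|\le3R(1+O(\kappa))\le4R$.

**Contraction.** Let primes denote the same objects built from $\nu'$ and a point $y'$ of the ball. Put $\tau=\|\nu-\nu'\|$ and $\Delta=|y-y'|+\beta\tau$. Then

$$
|\zeta-\zeta'|\le\beta\tau,\qquad\|B_y-B'_{y'}\|_{\rm op}=O(\beta\Delta),\qquad|s_y-s'_{y'}|=O(\Delta),\qquad|v_y-v'_{y'}|=O(\kappa\Delta+\beta\tau).
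$$

The denominators in $A_y$ and $A'_{y'}$ differ by $O(\beta\Delta)$. Hence $N_y\approx_\varepsilon N'_{y'}$ with $\varepsilon=O(\beta\Delta)$. We may also take $\varepsilon\le1$, since both matrices are close to $I+A$. By (18),

$$
\big|\big((N'_{y'})^{-1}-N_y^{-1}\big)v_y\big|\le(e^\varepsilon-1)\,\|N_y^{-1/2}\|_{\rm op}\,|N_y^{-1/2}v_y|=O(\kappa\Delta).
$$

This estimate does not involve $\|A\|_{\rm op}$, which may be of order $n/M$. Collecting terms, for $c_1$ small,

$$
|\mathcal T(y)-\mathcal T'(y')|\le\tfrac12|y-y'|+O(\beta\tau).\tag{19}
$$

With $\nu'=\nu$, this shows that $\mathcal T$ has a fixed point $y$. Write $h=h_y$ and $s=s_y$.

**The fixed point solves (5).** The equation $y=\mathcal T(y)$ reads $N_ys=v_y$, that is,

$$
y=\xi-A_ys=\sum_i\Big(\frac{\omega_i}{1+\langle a_i,s\rangle}-1\Big)a_i .
$$

Set $\lambda_i=\lambda_i^\star\omega_i/(1+\langle a_i,s\rangle)>0$. Then

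$$
c_\lambda/c_\star=1-\sum_i(\lambda_i/\lambda_i^\star-1)\psi_i=1-h,
$$

so $\lambda\in\Lambda$. Since $\langle a_i,MP(\phi)\rangle=MP(\psi_i)=1$,

$$
\lambda_i^\star\,\nu(k_i/c_\lambda)=\nu\Big(\frac{\psi_i}{1-h}\Big)=\langle a_i,\nu(\phi)+B_yy\rangle=1+\langle a_i,s\rangle.
$$

This is (5).

**The determinant.** Let $\tilde B$ and $\tilde A$ be defined like $B_y$ and $A_y$, but with squared denominators. Conjugate the matrix in (6) by $\operatorname{diag}(\lambda^\star)$ and apply Sylvester's determinant identity. This gives

$$
J=\det(I_r+\tilde A\tilde B)=\det\tilde B\,\det(\tilde B^{-1}+\tilde A).
$$

As above, $\tilde B\approx_{O(\kappa)}I$ and $\tilde B^{-1}+\tilde A\approx_{O(\kappa)}I+A$. This proves (i).

For (ii), apply (19) to the two fixed points. It gives $|y-y'|=O(\beta\tau)$, so $\Delta=O(\beta\tau)$. Hence $\|h-h'\|_\infty=O(\beta^2\tau)$, $\tilde B\approx_{O(\beta^2\tau)}\tilde B'$ and $\tilde A\approx_{O(\beta^2\tau)}\tilde A'$. The claim follows since $\beta\le1$. $\square$

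## Appendix B. Proof of Theorem 4

Put $\epsilon=n^{-a-2}$ and $b=10(a+2)$. We compare one trial of Algorithm 1 with an ideal trial that uses the same randomness, all the atoms, and the polynomial kernels.

**Typical draws.** Let $\nu'=\sum_{j\le K}\nu_j\delta_{\theta_j}$. From (3),

$$
\mathbb E\|\nu-\nu'\|=M\Big(\frac M{M+1}\Big)^K\le n^{1-b}.
$$

For $j\le K$, we use $\mathbb E\bar\nu^{-1/2}\le2$, $\mathbb EV_1^{-1/2}\le2M$ and $\mathbb E(1-V_1)^{-1/2}=M/(M-\tfrac12)\le e^{1/M}$. They give $\mathbb E\nu_j^{-1/2}\le4Me^{K/M}=n^{O(b)}$. By the Markov and Chernoff inequalities, there is $b_0=b_0(a)$ such that, with probability $1-O(\epsilon)$,

$$
\|\nu-\nu'\|\le\epsilon,\qquad1\le\bar\nu\le n,\qquad\sum_i\omega_i\le2n,\qquad\min_{j\le K}\nu_j\ge n^{-b_0}.\tag{20}
$$

**The ideal trial.** Let $p$ be a large constant, fixed below in terms of $a$ and $b_0$. Fix data for which the conclusion of Proposition 3 holds. Let $\tilde\Pi_n$, $G^\circ$ and $J$ be defined with the kernels $\tilde k_i$. The density of $\tilde\Pi_n$ with respect to $\Pi_n$ lies between $e^{-2n^{1-p}}$ and $e^{2n^{1-p}}$, so $d_{\rm TV}(\tilde\Pi_n,\Pi_n)\le\epsilon$. Theorem 2 applies with $t=O(r\log n)$ and

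$$
\eta=O\big(\sqrt{r^5\log n/M}\big)=O\big(\sqrt{(\log n)^{5d+1}/M}\big)=o(1).
$$

In the next two steps we assume that $\mathsf R$ and (20) hold.

**Truncation.** Both $(\nu,\omega)$ and $(\nu',\omega)$ are $2R$-regular, and $R\beta=o(1)$. Let $\lambda'$, $G'$ and $J'$ be associated with $\nu'$ by Lemma 5. Part (ii) of the lemma, the bound $\bar\nu\ge1$ and the bound on $\max c_\star/\min c_\star$ give

$$
\|G^\circ-G'\|=O(\epsilon),\qquad|\log(J/J')|=O(r\epsilon).\tag{21}
$$

Let $\tilde{\mathcal F}$ be the function (1) with $K$ atoms and kernels $\tilde k_i$. The masses $w'_j=\nu_j/c_{\lambda'}(\theta_j)$ form a critical point of $\tilde{\mathcal F}$. Let $\pi'$ and $H'$ be given by (17) with $w'$ and $\tilde k_i$. By Sylvester's identity, $J'=\det(I_K+H')$. Criticality reads $w_j'=\nu_j+\sum_i\omega_i\pi'_{ij}$, so $w'$ lies in the box of step 2.

**Optimization error.** Consider a concave function with oscillation $\Omega$ on a convex body of $\mathbb R^K$ whose outer and inner radii have ratio $\varrho$. The ellipsoid method finds a $\delta$-optimal point in $O(K^2\log(\Omega\varrho/\delta))$ steps (Bubeck, 2015, Theorem 2.4). Here $\varrho\le2\sqrt K$, and $\Omega=n^{O(1)}$ by (20). For $b'$ large enough we thus have $\mathcal F(\hat w)\ge\mathcal F(w')-n^{-p}$.

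Also $|\mathcal F-\tilde{\mathcal F}|\le2n^{1-p}$ everywhere. Since $w'$ is critical and the likelihood part of $\tilde{\mathcal F}$ is concave,

$$
\sum_j\nu_j\Big(\frac{\hat w_j}{w_j'}-1-\log\frac{\hat w_j}{w_j'}\Big)\le\tilde{\mathcal F}(w')-\tilde{\mathcal F}(\hat w)\le5n^{1-p}.
$$

Hence $\max_j|\log(\hat w_j/w'_j)|=O(n^{(1+b_0-p)/2})$. The entries of $H$ and $H'$ agree to the same relative accuracy, and are at most $2n^{1+b_0}$. For positive semidefinite matrices,

$$
|\log\det(I+H)-\log\det(I+H')|\le\sum_{j,l}|H_{jl}-H'_{jl}|.
$$

Since $K\le n$ for large $n$, we can choose $p$ so that these errors are $O(\epsilon)$. Together with (21), each trial then satisfies

$$
\|\hat G_m-G^\circ_m\|=O(\epsilon),\qquad|\log(\hat J_m/J_m)|=O(r\epsilon).\tag{22}
$$

Part (ii) follows from (22) and the second bound in (9).

**Rejection.** Run the acceptance step on the ideal pairs $(G_m^\circ,J_m)$. Condition on the pilot draw and on the event that all $T+1$ trials lie in $\mathsf R$. This event has probability at least $1-(T+1)\epsilon$, and the trials remain independent under the conditioning.

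Since $e^{2\eta}\le e<3$, each acceptance probability equals $J_0/(3J_m)$ and is at least $1/9$. Some draw is therefore accepted except with probability $(8/9)^T\le\epsilon$, and the first accepted draw has law $\Pi_{\mathsf R}$. By (9), the law of the ideal output is within $O(T\epsilon)$ of $\Pi_n$.

Use the same uniform variables for the ideal and the actual acceptance steps. By (20) and (22), except with probability $O(Tr\epsilon)$, both select the same index and their outputs differ by $O(\epsilon)$. As $Tr\epsilon=o(n^{-a})$, part (i) follows by gluing the two couplings.

**Cost.** An ellipsoid step costs $O(nK+K^2)$ operations, and a determinant costs $O(nK^2+K^3)$. Since $K=O(M\log n)$ and $K=o(n)$, the total is $O(TnK^3\log n)=O(nM^3\log^5n)$. $\square$

## Appendix C. Contraction with a growing concentration parameter

The argument below is the moment matching argument of Ghosal and van der Vaart (2001). We include it to track the dependence on $M$. Let $d_{\rm H}^2(p,p')=1-\int\sqrt{pp'}$.

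**Proposition 6.** *Assume A2 and let $\varepsilon_n^2=C_2M(\log n)^{d+1}/n$ with $C_2$ large enough. Then $\Pi_n\big(d_{\rm H}(p_G,p_0)>\varepsilon_n\big)\to0$ in probability.*

*Proof.* Take $D$, $r$ and $\tilde k_i$ as in the proof of Proposition 3, with $p=2$. Define

$$
|G-G'|_D=\sup\{|G(u)-G'(u)|:\ u\in\mathcal P_D,\ \|u\|_\infty\le1\},\qquad \ell(G)=\prod_i\frac{p_G(x_i)}{p_0(x_i)}.
$$

When $\max_i|x_i|\le\log n$, we have $\max\tilde k_i/\min\tilde k_i\le n^C$. So there is $\sigma=n^{-O(1)}$ such that, on this event, $|G-G'|_D\le\sigma$ implies $\ell(G)\le2\ell(G')$.

By Carathéodory's theorem, $G_0$ agrees on $\mathcal P_D$ with a probability measure that has at most $r$ atoms. Write this measure in stick-breaking form. Suppose that the first $r$ variables $V_j$ and $\theta_j$ of a prior draw $G$ are within $\sigma/n$ of those values. Then $|G-G_0|_D\le\sigma$ for large $n$, by Markov's inequality for derivatives of polynomials. Each constraint on $V_j$ has probability at least $(\sigma/n)^M$, and each constraint on $\theta_j$ has probability at least $c(\sigma/n)^d$. Hence

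$$
\int\ell\,d\,\mathrm{DP}(MP)\ge e^{-CMr\log n}.
$$

Next cover $\{G:d_{\rm H}(p_G,p_0)>\varepsilon_n\}$ by $n^{Cr}$ balls of $|\cdot|_D$-radius $\sigma$, with nonrandom centers in that set. At each center, $\mathbb E\sqrt\ell\le e^{-n\varepsilon_n^2}$, so $\mathbb P(\ell>e^{-n\varepsilon_n^2})\le e^{-n\varepsilon_n^2/2}$. With probability tending to one, $\ell\le2e^{-n\varepsilon_n^2}$ on the whole set. Its posterior mass is then at most $2\exp(-n\varepsilon_n^2+CMr\log n)$, which tends to zero for $C_2$ large. $\square$
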